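# HOW MUCH STRUCTURAL DRIFT CAN A SECOND STAGE ABSORB? SHARP RATES FOR LOGISTIC OUTCOME EQUATIONS WITH A CONTINUOUS DOSE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a treatment effect is defined through a logistic outcome equation, a baseline nuisance error of size $r$ leaves a term of order $r^2$ in the guarantees of orthogonal learners, even in a randomized trial. We determine how much of this drift the best second stage can remove. We assume a continuous dose, a baseline in a known bounded interval, and an effect in a known positive interval. For a constant effect, $L_q$ baseline error at most $r$ ($q\ge2$), and sufficiently small dose-density error $\rho$, the minimax error is of order
$$\varepsilon\,(1+r^q/\varepsilon)^{1-\omega}\log(2+r^q/\varepsilon),\qquad \varepsilon=n^{-1/2}+r\rho .$$
The exponent $\omega\in(0,1)$ is a harmonic measure, given by an explicit ratio of elliptic integrals. With a known dose density and no baseline model, the rate is $n^{-\omega/2}\log n$. In that setting we also obtain the sharp rate for Hölder-smooth heterogeneous effects. With finitely many doses, uniform consistency without a baseline model is impossible. Finally, for a constant effect and a continuous randomized dose, we compare links that are distribution functions with a positive analytic density. Probit is the only one for which an $L_q$ baseline rate of $n^{-1/(2q)}$, $q>2$, can fail to give root-$n$ estimation.

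## 1 INTRODUCTION

Two-stage meta-learners first fit nuisance functions with flexible methods and then estimate a treatment effect with those fits held fixed. Their accuracy depends on how much first-stage error survives the second stage. Anonymous (2027) calls the resulting displacement of the target *structural drift*. That work proposes a nonlinear second stage to absorb it and asks when the target remains *resolvable*. It gives risk decompositions and upper bounds for binary treatments, and leaves open how much drift any second stage could absorb.

**Partially linear equations:** The R-learner (Robinson, 1988; Nie & Wager, 2021) multiplies an outcome residual by a treatment residual. If the propensity is correct, an error in the outcome nuisance causes no bias in the effect.

**Nonlinear equations:** This protection disappears in the most common nonlinear equation,
$$\operatorname{logit}\mathbb P(Y=1\mid X,T)=g(X)+\tau_0(X)T .$$
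An average of logistic curves is flatter than its components, so unexplained variation in $g$ resembles a smaller effect (Gail et al., 1984). With baseline error $r$ and treatment-model error $\rho$, orthogonal scores give the rate $n^{-1/2}+r\rho+r^2$ for a constant effect. The last term remains under randomization. We study this drift.

**Contribution I – The exact rate:** For a continuous dose, a bounded baseline, an effect bounded away from zero and small $\rho$, we find the minimax error up to constants (Theorem 3). The drift can be reduced polynomially, and the exponent depends on the ranges of the treatment signal and the baseline. Theorem 5 gives the corresponding rate for heterogeneous effects when the dose density is known and the baseline is not modeled.

**Contribution II – A second stage that attains it:** A slope that is too large can reproduce the true dose–response curve, but it needs baselines outside the permitted range to do so. We replace the treatment residual by an instrument that detects such baselines. The instrument comes from a conformal map, and the same map gives the lower bound.

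**Contribution III – The role of the design and the link:** Theorem 6 shows that consistency without a baseline model fails with finitely many doses. It also shows that quadratic drift can be improved for every analytic distribution-function link except probit. For a constant effect, a continuous randomized dose and an arbitrary bounded baseline, the three standard links behave as follows.

| Link | Minimax error |
|---|---|
| complementary log-log | $n^{-1/2+o(1)}$ |
| logit | of order $n^{-\omega/2}\log n$ |
| probit | at least $c/\log n$ |

## 2 RELATED WORKS

**Orthogonal & doubly robust learners:** Foster & Syrgkanis (2023), Nekipelov et al. (2022) and Gao & Hastie (2021) give second stages for nonlinear models whose remainders are quadratic in the nuisance errors. Doubly robust scores based on the ordinary treatment model exist for the identity and log links, but not for the logit (Robins & Rotnitzky, 2001). Tchetgen Tchetgen et al. (2010) and Tan (2019) recover double robustness by modeling treatment among units with $Y=0$. That nuisance depends on $g$, so randomization does not supply it.

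**Black-box limits & higher-order scores:** We use the structure-agnostic framework of Balakrishnan et al. (2023). Jin & Syrgkanis (2025) show that a squared nuisance error is unavoidable for a class of generalized-regression functionals without our restriction on the outcome equation. Gu et al. (2026) and Hu & Simchi-Levi (2026) study the linear link. Mackey et al. (2018) and Jin et al. (2025) obtain higher-order robustness from non-Gaussian treatment noise. Bonhomme et al. (2024) orthogonalize likelihood scores to higher order. Theorem 6(b) uses this projection idea, with the link taking the role of the noise distribution.

**Mixtures & analytic continuation:** Our problem is related to estimating the scale of a location mixture (Ishwaran, 1996). Our probit lower bound uses the Gaussian convolution argument familiar from that problem. Here the mixture is seen only through a bounded window of doses. Complex analysis yields parameter-dependent rates in population recovery (Polyanskiy et al., 2017), and harmonic measure governs the stability of analytic continuation (Trefethen, 2020). Expansion in powers of a conformal map is classical (Walsh, 1969). To our knowledge, the rates in Theorems 3 and 5 are new.

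## 3 PRELIMINARIES: NONLINEAR OUTCOME EQUATIONS WITH BLACK-BOX NUISANCES

We observe $n$ independent copies of $Z=(X,T,Y)$. The covariate $X$ is uniform on $[0,1]^d$, the dose $T\in[-1,1]$ has conditional density $p(t\mid x)$, and $Y\in\{0,1\}$ satisfies
$$\mathbb E[Y\mid X,T]=\Lambda\big(g(X)+\tau_0(X)T\big). \tag{1}$$
Unless stated otherwise, $\Lambda(u)=1/(1+e^{-u})$. Under consistency, ignorability and positivity, $\tau_0(x)$ is the causal log odds ratio per unit dose.

**Ranges:** The baseline $g$ is any measurable function into $J=[g_-,g_+]$, an interval of length $|J|>0$. The effect takes values in $\Theta=[A,A']$, where $0<A<A'$.

**Nuisances:** The first stage, trained on independent data, returns a function $\hat g$ with values in $J$ and a conditional density $\hat p$ with $\alpha\le\hat p\le1/\alpha$, where $\alpha>0$. We treat both as fixed. For a fixed $q\in[2,\infty)$, we assume only
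$$\|g-\hat g\|_q\le r,\qquad \mathbb E\int_{-1}^1\{p(t\mid X)-\hat p(t\mid X)\}^2dt\le\rho^2, \tag{2}$$
where $0<r\le|J|$ and $\rho\ge0$. The case $r=|J|$ means that there is no baseline information. The case $\rho=0$ means that the dose density is known.

We write $\mathbb P_n$ for the sample average. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $A,A',J,\alpha,q$ and, where relevant, the link, the dose set and the Hölder parameters.

## 4 MINIMAX TARGET-ERROR ANALYSES

**Definition 1 (Minimax target error).** For a class $\mathcal T$ of $\Theta$-valued functions, $\mathfrak M(\mathcal T)$ is the infimum of all $u$ for which some estimator satisfies $\mathbb P(\|\hat\tau-\tau_0\|_2>u)\le0.1$ under every law obeying (1)–(2) with $\tau_0\in\mathcal T$. The estimator may use $\hat g,\hat p,r,\rho$ and the ranges. We write $\mathfrak M$ when $\mathcal T$ consists of all constants in $\Theta$.

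Write $s$ for the contribution of the dose to the index, and put $z=e^s$. Then $\Lambda(g+s)=z/(z+e^{-g})$. Define two real segments,
$$E=[e^{-A},e^{A}],\qquad F=\{-e^{-y}:y\in J\}.$$
Every admissible effect lets us observe the curve on $E$. The possible poles of the curve form $F$.

**Definition 2 (Resolvability exponent).** Let $Q$ be the monic quartic whose roots are the endpoints of $E$ and $F$, and let $I(a,b)=\int_a^bQ(z)^{-1/2}dz$. Define
$$\omega=\frac{\max\{I(-e^{-g_+},0),\ I(-\infty,-e^{-g_-})\}}{I(-e^{-g_+},e^{-A})}\in(0,1). \tag{3}$$

Equivalently, take the harmonic function on $\hat{\mathbb C}\setminus(E\cup F)$ that equals $1$ on $E$ and $0$ on $F$. Then $\omega$ is the larger of its values at $0$ and $\infty$ (Appendix A.1). By the maximum principle, $\omega$ increases with $A$ and decreases as $J$ grows.

### 4.1 Target error for a constant effect

**Theorem 3 (Sharp rate).** There is a constant $\rho_0>0$ such that, for all $n\ge1$, all $0<r\le|J|$, all $0\le\rho\le\rho_0$ and every pair $(\hat g,\hat p)$ as in Section 3,
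$$\mathfrak M\asymp\varepsilon\Big(1+\frac{r^q}{\varepsilon}\Big)^{1-\omega}\log\Big(2+\frac{r^q}{\varepsilon}\Big),\qquad\varepsilon=n^{-1/2}+r\rho .$$

*Proof.* See Appendix A.6. □

For $q=2$ and $r^2\ge\varepsilon$, the optimal error is of order $r^2(\varepsilon/r^2)^\omega\log(2+r^2/\varepsilon)$. The orthogonal-score rate is therefore suboptimal whenever $r^2/\varepsilon\to\infty$. For general $q$, root-$n$ estimation is possible exactly when $r\rho=O(n^{-1/2})$ and $r=O(n^{-1/(2q)})$.

**Corollary 4 (No baseline model).** If $r=|J|$, $\rho=0$ and $n\ge2$, then $\mathfrak M\asymp n^{-\omega/2}\log n$. If also $J=[-A,A]$, the rate is $n^{-1/4}\log n$.

*Proof.* The first claim follows from Theorem 3. When $J=[-A,A]$, we have $Q(-z)=Q(z)=z^4Q(1/z)$. Each integral in the numerator of (3) is then half the denominator. □

### 4.2 Target error for heterogeneous effects

**Theorem 5 (Heterogeneous effects).** Let $r=|J|$ and $\rho=0$.

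(a) Let $H(\delta)$ be the logarithm of the sup-norm $\delta$-covering number of $\mathcal T$. There is a constant $\delta_0>0$ such that, for $0<\delta\le\delta_0$,
$$n\ge\{1+H(\delta)\}\Big(\frac{\log(1/\delta)}{\delta}\Big)^{2/\omega}\quad\Longrightarrow\quad\mathfrak M(\mathcal T)\le C\delta .$$

(b) Let $\mathcal T$ consist of the $\Theta$-valued functions with Hölder norm $\|\tau-A\|_{C^\gamma}\le L$, where $\gamma,L>0$. For all large $n$,
$$\mathfrak M(\mathcal T)\asymp\big(n^{-\omega/2}\log n\big)^{2\gamma/(2\gamma+\omega d)} .$$

*Proof.* See Appendix A.7. □

### 4.3 Other designs and links

**Theorem 6 (Dependence on the design and the link).** Consider a constant effect.

(a) *Finitely many doses.* Let $\Lambda$ be logistic, and let $T$ instead take values in a fixed finite set with known conditional probabilities. Then $\mathfrak M\ge cr^q$ for every $n$.

(b) *Non-normal links.* Let $\Lambda$ be a non-normal distribution function with a positive real-analytic density on $\mathbb R$. Then $\mathfrak M\le C(n^{-1/2}+r\rho+r^q)$ whenever $\rho$ is below a positive constant.

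(c) *Probit.* Let $\Lambda$ be a normal distribution function, and let $\hat g$ equal the midpoint of $J$. Then $\mathfrak M\ge c\min\{r^2,1/\log(2n)\}$ for every $q$, even when $\rho=0$.

(d) *Complementary log-log.* Let $\Lambda(u)=1-\exp(-e^u)$ and $\rho=0$. For every $r$ and all large $n$,
$$cn^{-1/2}\le\mathfrak M\le n^{-1/2}\exp(C\log n/\log\log n).$$

*Proof.* See Appendix A.8. □

Part (a) includes binary treatments. There, with $L_2$ baseline error $r$, no second stage can reduce the drift below order $r^2$.

## 5 A SECOND STAGE THAT ABSORBS DRIFT

**A wrong slope needs an unbounded baseline:** We start from a classical identity, which appears as the relaxation formula of Cole & Cole (1941).

**Lemma 7 (Slope as heterogeneity).** For $0<\lambda<1$ and real $g,s$,
$$\Lambda(g+\lambda s)=\int_{\mathbb R}\Lambda(y+s)\kappa_{\lambda,g}(y)\,dy,\qquad\kappa_{\lambda,g}(y)=\frac{\sin\pi\lambda}{2\pi\{\cosh(g-\lambda y)+\cos\pi\lambda\}},$$
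and $\kappa_{\lambda,g}$ is a probability density.

*Proof.* See Appendix A.2. □

Take a candidate $\tau>\tau_0$, and set $s=\tau T$ and $\lambda=\tau_0/\tau$. The true curve is then a mixture of curves with slope $\tau$, with some mass on baselines outside $J$. We construct an instrument whose response is small on $J$ and large far outside it.

**The instrument:** Let $w$ map $\hat{\mathbb C}\setminus(E\cup F)$ conformally onto an annulus $\{1<|w|<R\}$, as in Appendix A.1. For a real segment $S$, let $\zeta_S$ be the inverse Joukowski map from $\hat{\mathbb C}\setminus S$ onto the unit disk. It is real on $\mathbb R\setminus S$ and vanishes at $\infty$. For integers $k\ge1$, set
$$b_k=kR^{-\omega k},\qquad V_k=b_kR^k=kR^{(1-\omega)k}.$$
These will be the bias and noise factors. Let $m$ be the smallest even integer with $m\ge q$. For even $k$ and a number $\hat g\in J$, define
$$U(z)=b_k\Big\{2+\Big(\frac R{w(z)}\Big)^k+\Big(\frac{w(z)}R\Big)^k\Big\}\big\{\zeta_E(z)-\zeta_E(-e^{-\hat g})\big\}^m\big\{1-\zeta_E(z)^2\big\}^2. \tag{4}$$
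The instrument is $a_k(s;\hat g)=\pi^{-1}\operatorname{Im}U(e^s+i0)$ for $|s|\le A$, and zero otherwise.

**Lemma 8 (Small drift, constant signal).** The function $a_k(\cdot\,;\hat g)$ is bounded by $CV_k$ and is $CkV_k$-Lipschitz. For $g,\hat g\in J$, put
$$M_k(\lambda)=\int a_k(s;\hat g)\{\Lambda(g+\lambda s)-\Lambda(\hat g+s)\}\,ds .$$
Then $0\le M_k(1)\le Cb_k|g-\hat g|^q$, and $M_k(\lambda)\ge c(1-\lambda)$ for $A/A'\le\lambda\le1$.

*Proof.* See Appendix A.3. □

**The estimator:** As in the R-learner, we multiply the outcome residual by a function of the treatment:
$$\psi_k(\tau;Z)=\frac{\tau\,a_k(\tau T;\hat g(X))}{\hat p(T\mid X)}\,\big\{Y-\Lambda(\hat g(X)+\tau T)\big\}. \tag{5}$$
If $p=\hat p$, the conditional mean given $X$ is $M_k(\tau_0/\tau)$. Let $k$ be the smallest positive even integer with $R^k\ge r^q/\varepsilon$. For a large constant $C_1$, set
$$\hat\tau=\max\{\tau\in\Theta:\mathbb P_n\psi_k(\tau;Z)\le C_1V_k\varepsilon\}, \tag{6}$$
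with $\hat\tau=A$ if the set is empty.

**Optimality:** The next lemma shows that no instrument has a better trade-off. A change of slope can be imitated by moving baseline mass within $J$, at costs given by the same two sequences.

**Lemma 9 (Imitation within the range).** There is a constant $c_0>0$ with the following property. Let $k\ge1$, $0<\delta\le c_0k^{-2}$ and $1-\delta/A\le\lambda\le1$. For every probability measure $\mu$ on $J$, there is a function $\nu$ on $J$ with $\int\nu=0$ and $\|\nu\|_\infty\le C\delta/b_k$ such that
$$\sup_{|s|\le A+\delta}\Big|\int\Lambda(y+\lambda s)\,\mu(dy)-\int\Lambda(y+s)\{\mu(dy)+\nu(y)dy\}\Big|\le\frac{C\delta}{V_k}.$$
The function $\nu$ depends measurably on $(\mu,\lambda)$.

*Proof.* See Appendix A.4. □

## 6 CONCLUSIONS & DISCUSSION

In the logistic model of Section 3, a second stage can absorb part of the baseline drift, and the exponent $\omega$ says exactly how much. Under a continuous randomized dose, the effect remains resolvable at a polynomial rate without any baseline model. This fails for finitely many doses and for the probit link.

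**Limitations.** The results need the correct link, known ranges, and an effect bounded away from zero. The estimator uses $r$ and $\rho$, and we do not study adaptation to them. Unlike the R-learner, it divides by the dose density. The estimator for general classes searches a covering set and need not be computationally efficient. Our guarantees concern the effect on the link scale, not individual potential outcomes. We have not optimized constants or run experiments.

## A PROOFS

### A.1 Tools from complex analysis

The Schwarz–Christoffel integral of $Q^{-1/2}$ maps the upper half-plane conformally onto a rectangle and extends continuously to the boundary (Nehari, 1952). Its sides are the images of $E$, $F$ and the two gaps between them on the extended real line. Normalize the rectangle to $(0,\log R)\times(0,\pi)$, with $E$ on its left side. Exponentiating and reflecting across the gaps gives $w$. It has three properties.

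- **(W1)** $w(\bar z)=\overline{w(z)}$. The map has continuous boundary values on each side of $E$ and $F$, with $|w|=1$ on $E$ and $|w|=R$ on $F$.
- **(W2)** $|w'/w|$ is a constant multiple of $|Q|^{-1/2}$.
- **(W3)** The gaps map onto $(-R,-1)$ and $(1,R)$. The set $[-\infty,0]\setminus F$ maps onto two real *slits*, which run outward from the *tips* $w(0)$ and $w(\infty)$.

The harmonic function in Section 4 is $1-\log|w|/\log R$. Integrating (W2) along the gaps and comparing with (3) gives
$$R_*:=\min\{|w(0)|,|w(\infty)|\}=R^{1-\omega}.$$
Both tips lie inside the annulus, so $0<\omega<1$. Also $b_k=k(R_*/R)^k$ and $V_k=kR_*^k$.

Suppose $G$ is bounded and analytic off a compact real segment $S$, has continuous boundary values on each side, and satisfies $G(\bar z)=\overline{G(z)}$. Cauchy's formula gives
$$G(z)-G(\infty)=\frac1\pi\int_S\frac{\operatorname{Im}G(\xi+i0)}{\xi-z}\,d\xi. \tag{7}$$
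We also use the elementary identity
$$\operatorname{Im}\Lambda(a+ib)=\frac{\sin b}{2(\cosh a+\cos b)}. \tag{8}$$

### A.2 Proof of Lemma 7

The function $f(z)=z^\lambda/(z^\lambda+e^{-g})$ is bounded and analytic on $\mathbb C\setminus(-\infty,0]$. The ratio $f(z)/z$ is $O(|z|^{\lambda-1})$ at zero and $O(1/|z|)$ at infinity. A keyhole contour therefore gives
$$\frac{f(z)}z=\frac1\pi\int_{-\infty}^0\frac{\operatorname{Im}f(\xi+i0)}{\xi(\xi-z)}\,d\xi .$$
Substitute $z=e^s$ and $\xi=-e^{-y}$. By (8), $\operatorname{Im}f(\xi+i0)=\pi\kappa_{\lambda,g}(y)$, which proves the identity. Letting $s\to\infty$ shows that $\kappa_{\lambda,g}$ has mass one. □

### A.3 Proof of Lemma 8

The two boundary values of $w$ on $F$ are $w$ and $R^2/w$. The first braced factor in (4) takes the same value at both. By Morera's theorem, $U$ is analytic off $E$. It is bounded by $Cb_kR^k=CV_k$.

Along the upper side of $E$, with $z=e^s$,
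$$|dw/ds|+|d\zeta_E/ds|\le C(A^2-s^2)^{-1/2},\qquad|1-\zeta_E^2|\le C(A^2-s^2)^{1/2}.$$
Hence $|a_k'|\le CkV_k$ on $(-A,A)$ and $a_k(\pm A)=0$. This proves the size and Lipschitz bounds.

Put $\beta(y)=U(-e^{-y})$. Formula (7) gives $\int a_k(s;\hat g)\Lambda(y+s)\,ds=\beta(y)-U(\infty)$. Since $\beta(\hat g)=0$, Lemma 7 yields
$$M_k(1)=\beta(g),\qquad M_k(\lambda)=\int\beta(y)\kappa_{\lambda,g}(y)\,dy\quad(\lambda<1).$$
The first braced factor in (4) lies in $[0,4]$ on $F$. On the gaps it is at least $(R/|w|)^k$, because $w$ is real there and $k$ is even. Since $m$ is even and $m\ge q$,
$$\beta\ge0\ \text{ on }\mathbb R,\qquad\beta(y)\le Cb_k|y-\hat g|^q\ \text{ on }J. \tag{9}$$
This proves the claim about $M_k(1)$.

Choose $z_*\in\{0,\infty\}$ with $|w(z_*)|=R_*$, and put $y_0=1+\max|g_\pm|$. Take the half-line of $\{|y|\ge y_0+\log k\}$ along which $-e^{-y}\to z_*$. On it,
$$|w(-e^{-y})|\le R_*+Ce^{-|y|}\le R_*+C/k,$$
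and the last two factors in (4) are bounded below. Thus $\beta\ge cb_k(R/R_*)^k=ck$ there.

For $A/A'\le\lambda<1$ we have $\kappa_{\lambda,g}(y)\ge c(1-\lambda)e^{-|y|}$, so the half-line has mass at least $c(1-\lambda)/k$. Because $\beta\ge0$ everywhere, $M_k(\lambda)\ge c(1-\lambda)$. □

### A.4 Proof of Lemma 9

For $\lambda=1$, take $\nu=0$. Otherwise, by taking $c_0$ small, assume $1/2\le\lambda<1$.

Let $v(z)=\zeta_F(z)\{\zeta_F(z)-\zeta_F(0)\}$. This function is analytic and bounded by $2$ off $F$. Its only zeros there are simple zeros at $0$ and $\infty$. With $s=\operatorname{Log}z$, define
$$D(z)=\frac1{v(z)}\int\{\Lambda(g+\lambda s)-\Lambda(g+s)\}\,\mu(dg),\qquad z\notin(-\infty,0].$$
As a function of $w$, $D$ is analytic on the annulus minus the slits. It is continuous up to the unit circle, where its values at $w$ and $1/w$ are equal and real. Its Laurent series therefore has the form
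$$D=d_0+\sum_{j\ge1}d_j(w^j+w^{-j}),\qquad d_j=\frac1{2\pi i}\oint_{|w|=1}D\,w^{-j-1}dw\in\mathbb R .$$

**Coefficient bound.** Fix $R'$ with $\max\{|w(0)|,|w(\infty)|\}<R'<R$. On $|w|=R'$, the variable $s$ stays in a compact subset of $\{|\operatorname{Im}s|\le\pi\}$ that avoids $\pm i\pi-J$. Thus $g+s$ stays away from the poles of $\Lambda$, and $|v|\ge c$. For small $c_0$ it follows that $|D|\le C\delta$ on this circle.

On the parts of the slits inside this circle, $z=-e^{-y}$ with $\operatorname{dist}(y,J)\ge c$. There $v$ and $\Lambda(g+s)$ are real. If $u$ denotes the distance from $w$ to the tip, then $|v|\asymp e^{-|y|}\asymp u$. By (8), for small $c_0$,
$$|\operatorname{Im}D|\le C\delta e^{-\lambda|y|}/|v|\le C\delta u^{\lambda-1}.$$
Near each tip the numerator of $D$ is $O(e^{-\lambda|\operatorname{Re}s|})$, so $D=O(u^{\lambda-1})$. Small circles around the tips thus contribute nothing in the limit.

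Move the contour to $|w|=R'$ and the two sides of each slit. The values on opposite sides are conjugate, so only $\operatorname{Im}D$ contributes along the slits. For $j\ge0$,
$$|d_j|\le C\delta\Big\{R'^{-j}+R_*^{-j}\int_0^\infty u^{\lambda-1}e^{-c(j+1)u}du\Big\}\le C\delta(j+1)^{-\lambda}R_*^{-j}. \tag{10}$$
In particular, the series represents $D$ for $1\le|w|<R_*$.

**Truncation.** Set
$$G=v\Big\{d_0+\sum_{j=1}^kd_j(w^j+w^{-j})\Big\}.$$
Each $w^j+w^{-j}$ is continuous across $E$, so $G$ is analytic off $F$. It vanishes at $0$ and $\infty$. Since $k^{1-\lambda}\le C$, (10) gives
$$\|G\|_\infty\le C\delta k^{-1}(R/R_*)^k=C\delta/b_k .$$
Put $\nu(y)=\pi^{-1}\operatorname{Im}G(-e^{-y}+i0)$, so that $\|\nu\|_\infty\le C\delta/b_k$. By (7),
$$G(e^s)=\int_J\{\Lambda(y+s)-1\}\nu(y)\,dy .$$
Letting $s\to-\infty$ gives $\int\nu=0$. Hence $G(e^s)=\int_J\Lambda(y+s)\nu(y)\,dy$.

For real $|s|\le A+\delta$, (W1) and (W2) give $1\le|w(e^s)|\le1+C\sqrt\delta\le1+C\sqrt{c_0}/k$. For small $c_0$, (10) then gives
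$$|vD-G|\le C\delta\sum_{j>k}j^{-\lambda}\Big(\frac{1+C\sqrt{c_0}/k}{R_*}\Big)^j\le\frac{C\delta}{kR_*^k}=\frac{C\delta}{V_k}.$$
This is the required approximation. The integral formulas for $d_j$ give measurability. □

### A.5 Two statistical lemmas

**Lemma 10 (Largest accepted value).** Let $\psi(\tau;Z)$ be bounded by $V$ and $\ell$-Lipschitz in $\tau\in\Theta$. Suppose that, for some $B\ge0$,
$$\mathbb E\psi(\tau_0)\le B,\qquad\mathbb E\psi(\tau)\ge c(\tau-\tau_0)-B\quad(\tau\ge\tau_0).$$
Let $u\ge B+5V/\sqrt n$ and $\hat\tau=\max\{\tau\in\Theta:\mathbb P_n\psi(\tau)\le u\}$. With probability at least $0.9$, we have $0\le\hat\tau-\tau_0\le C(u+\ell^2/n)$.

*Proof.* The process $N(\tau)=(\mathbb P_n-\mathbb E)\psi(\tau)$ is absolutely continuous. By Chebyshev's and Markov's inequalities, with probability at least $0.9$,
$$|N(\tau_0)|\le5V/\sqrt n,\qquad\int_\Theta N'^2\le20|\Theta|\ell^2/n .$$
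On this event $\tau_0$ is accepted, so $\hat\tau\ge\tau_0$. Cauchy–Schwarz gives
$$c(\hat\tau-\tau_0)\le2u+(\hat\tau-\tau_0)^{1/2}\Big(\int_\Theta N'^2\Big)^{1/2}.$$
Solving this inequality proves the claim. □

A *randomized nuisance* assigns to each $x$ a baseline value in $J$ and a dose density, both measurable functions of $x$ and a uniform random variable. Its *averaged law* is the law of $Z$ when that variable is drawn independently of $X$.

**Lemma 11 (Randomized nuisances).** Fix $\tau_0$ and a randomized nuisance. Suppose its densities always satisfy $\int(p-\hat p)^2dt\le\rho^2$. Suppose also that either $\mathbb E|g-\hat g|^q\le r^q/2$ or $r=|J|$. Then the $n$-fold product of the averaged law is a total-variation limit of mixtures of $n$-fold products of laws that obey (1)–(2) with effect $\tau_0$.

*Proof.* Split the cube into $N$ cells of equal volume, and draw one independent uniform variable for each cell. Each draw defines fixed functions $g$ and $p$. The $n$ covariates fall in distinct cells with probability at least $1-n^2/N$. Given such covariates, the responses have exactly the averaged conditional law and are independent.

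The quantity $\|g-\hat g\|_q^q$ has variance $O(1/N)$, so (2) holds with probability tending to one. Condition the draw on (2) and let $N\to\infty$. □

Testing lower bounds for averaged laws therefore apply to the original model. Below, the success probabilities always lie in a fixed compact subset of $(0,1)$. If two averaged laws have the same law of $(X,T)$ and their regressions differ by at most $\eta$, their $n$-sample Kullback–Leibler divergence is at most $Cn\eta^2$.

### A.6 Proof of Theorem 3

Write $K=r^q/\varepsilon$.

**Upper bound.** With $k$ as in (6),
$$V_k\asymp(1+K)^{1-\omega}\log(2+K),\qquad r^qb_k\le\varepsilon V_k .$$
Since $K\le C\min\{\sqrt n,1/\rho\}$, we have $k^2V_k\le C\sqrt n$. For the same reason, $\rho V_k$ is uniformly as small as we wish once $\rho_0$ is small.

The conditional mean of (5) differs from $M_k(\tau_0/\tau)$ by at most
$$CV_k\{|g(X)-\hat g(X)|+|\tau-\tau_0|\}\int|p-\hat p|\,dt .$$
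By Cauchy–Schwarz, the expectation of this bound is at most $CV_k\rho(r+|\tau-\tau_0|)$. Lemma 8 now gives
$$\mathbb E\psi_k(\tau_0)\le C\varepsilon V_k,\qquad\mathbb E\psi_k(\tau)\ge(c-C\rho V_k)(\tau-\tau_0)-C\varepsilon V_k\quad(\tau\ge\tau_0).$$
Choose $\rho_0$ so that $C\rho V_k\le c/2$. Apply Lemma 10 with $V=CV_k$ and $\ell=CkV_k$. Since $\ell^2/n\le CV_k/\sqrt n$, the estimator (6) has error at most $C\varepsilon V_k$ with probability at least $0.9$.

**Lower bound.** At each $x$, choose $g'(x)\in J$ at distance $r/2$ from $\hat g(x)$. Put $\theta=(r/(2|J|))^q\le1/4$. Let $\mu_x$ spread mass $\theta$ uniformly over $J$ and put mass $(1-\theta)/2$ on each of $\hat g(x)$ and $g'(x)$. We compare two hypotheses, initially both with dose density $\hat p$:

- $H_1$: the effect is $A$ and the baseline law is $\mu_x$.
- $H_0$: the effect is $\tau=A+\delta$ and the baseline law is $\mu_x+\nu_x$.

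Let $c_1$ be a small constant, and choose $\delta$ and $\nu_x$ as follows.

If $K\le1$, take $\delta=c_1\varepsilon$ and $\nu_x=0$.

If $K>1$, choose $k$ with $R^{k-1}<K\le R^k$, and take $\delta=c_1r^qb_k$. The sequence $k^2b_k$ is bounded, so Lemma 9 applies with $\mu=\mu_x$, $\lambda=A/\tau$ and $s=\tau t$. It gives $\nu_x$ with $\|\nu_x\|_\infty\le Cc_1r^q\le\theta/|J|$. Thus $\mu_x+\nu_x$ is a probability measure.

In both cases $\tau\in\Theta$, and $\delta$ has the order claimed in the theorem. Let $\eta(x,t)$ be the averaged regression under $H_1$ minus that under $H_0$. Then $|\eta|\le Cc_1\varepsilon$. In the second case this follows from $\delta/V_k=c_1r^qR^{-k}$. Under either hypothesis,
$$\mathbb E|g-\hat g|^q\le\theta|J|^q+(r/2)^q\le r^q/2. \tag{11}$$

If $r\rho\le n^{-1/2}$, the $n$-sample divergence is at most $Cc_1^2$. For small $c_1$, the total variation distance is at most $1/2$.

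If $r\rho>n^{-1/2}$, we remove the discrepancy by confounding. Define
$$h(x,t)=\frac{2\eta(x,t)}{(1-\theta)\{\Lambda(g'(x)+\tau t)-\Lambda(\hat g(x)+\tau t)\}},$$
so that $|h|\le Cc_1\rho$. Under $H_0$, give the atoms $g'(x)$ and $\hat g(x)$ the joint densities in $t$
$$\tfrac{1-\theta}2\,\hat p\,(1+h)\qquad\text{and}\qquad\tfrac{1-\theta}2\,\hat p\,(1-h),$$
respectively. The averaged dose density is still $\hat p$, and the averaged regression increases by $\eta$. The two averaged laws are now identical.

The dose densities given the atoms are $\hat p(1\pm h)/(1\pm\int\hat ph\,dt)$. They are uniformly within $Cc_1\rho$ of $\hat p$, so they meet the density budget for small $c_1$. Bound (11) still holds.

In either case, Lemma 11 and the two-point testing bound show that every estimator errs by at least $\delta/2$ with probability at least $1/5$ under some admissible law. □

### A.7 Proof of Theorem 5

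**Part (a).** Shift a $\delta$-cover upward by $\delta$ and clip it to $\Theta$. This gives a set $\mathcal N$ of at most $e^{H(\delta)}$ functions. It contains some $\bar\tau$ with $\tau_0\le\bar\tau\le\tau_0+2\delta$.

Let $k$ be the smallest positive even integer with $b_k\le\delta$. For small $\delta_0$, we have $b_k\asymp\delta$, $k\asymp\log(1/\delta)$ and $2\delta\le c_0k^{-2}$. Since $R^k=(k/b_k)^{1/\omega}$, the assumption on $n$ gives
$$V_k^2\{1+H(\delta)\}/n\le C\delta^2. \tag{12}$$

Lemma 8 gives
$$\mathbb E[\psi_k(\tau(X))\mid X]\ge c\{\tau(X)-\tau_0(X)\}\quad\text{where }\tau(X)\ge\tau_0(X). \tag{13}$$
Next apply Lemma 9 with $2\delta$ in place of $\delta$, with $\lambda=\tau_0(X)/\bar\tau(X)$, and with $\mu$ the point mass at $g(X)$. Integrating its approximation against $a_k$ and using (9) gives
$$\mathbb E[\psi_k(\bar\tau(X))\mid X]\le\beta(g(X))+\int_J\beta\nu+CV_k\frac\delta{V_k}\le C\delta. \tag{14}$$

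For $\tau,\tau'\in\mathcal N$, put
$$S(\tau,\tau')=\mathbb P_n\big[(\tau-\tau')_+(X)\,\psi_k(\tau(X))\big],\qquad\Delta(\tau,\tau')=\|(\tau-\tau')_+\|_2 .$$
The summands are bounded by $CV_k$ and have variance at most $CV_k^2\Delta^2$. By Bernstein's inequality, a union bound, (12) and $V_k\ge1$, with probability at least $0.9$ all pairs satisfy
$$|S-\mathbb ES|\le C(\delta\Delta+\delta^2).$$
We work on this event.

For a large constant $C_2$, call $\tau$ *accepted* if $S(\tau,\tau')\le C_2\{\delta\Delta(\tau,\tau')+\delta^2\}$ for all $\tau'\in\mathcal N$. By (14), $\bar\tau$ is accepted. By (13), $\mathbb ES(\tau,\bar\tau)\ge c\Delta(\tau,\bar\tau)^2$. Hence every accepted $\tau$ has $\Delta(\tau,\bar\tau)\le C\delta$.

Choose an accepted $\hat\tau$ that minimizes the maximum of $\Delta(\tau,\hat\tau)$ over accepted $\tau$. Comparison with $\bar\tau$ shows that this maximum is at most $C\delta$. Thus both $\Delta(\bar\tau,\hat\tau)$ and $\Delta(\hat\tau,\bar\tau)$ are at most $C\delta$, and $\|\hat\tau-\tau_0\|_2\le C\delta$.

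**Part (b).** Hölder balls satisfy $H(\delta)\le C\delta^{-d/\gamma}$ (van der Vaart & Wellner, 1996, Theorem 2.7.1). Part (a) then gives the upper bound.

For the lower bound, let $k$ be the smallest positive integer with $nR^{-2k}\le b_k^{-d/\gamma}$. Then $k\asymp\log n$, and $b_k$ has the order claimed in the theorem. Put $\delta=c_1b_k$ for a small constant $c_1$.

Split the cube into $M\asymp\delta^{-d/\gamma}$ equal subcubes. Let $\varphi_j$ be a rescaled copy of a fixed smooth nonzero bump with values in $[0,1]$, supported inside subcube $j$. Choose the constant in $M$, independently of $c_1$, so that all the functions
$$\tau_\sigma=A+\delta-\delta\sum_j\sigma_j\varphi_j,\qquad\sigma\in\{0,1\}^M,$$
belong to $\mathcal T$ for large $n$.

Let $\mu$ be uniform on $J$. At $x$ in subcube $j$, use baseline law $\mu$ if $\sigma_j=1$ and $\mu+\nu_x$ if $\sigma_j=0$. Here $\nu_x$ comes from Lemma 9 with $\lambda=1-\delta\varphi_j(x)/(A+\delta)$. For small $c_1$, both are probability measures.

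Any two averaged regressions differ by at most $C\delta/V_k=Cc_1R^{-k}$. All pairwise $n$-sample divergences are therefore at most $Cc_1^2nR^{-2k}\le Cc_1^2M$.

The Varshamov–Gilbert bound gives at least $2^{M/8}$ vectors at pairwise Hamming distance at least $M/8$ (Tsybakov, 2009, Lemma 2.9). Their effects are $c\delta$-separated in $L_2$. For small $c_1$ and large $n$, Fano's inequality shows that every test among them has average error probability at least $1/2$. Lemma 11 gives $\mathfrak M(\mathcal T)\ge c\delta$. □

### A.8 Proof of Theorem 6

**Part (a).** Let $t_j$ be the distinct doses. The functions $1$ and $y\mapsto\Lambda(y+\tau t_j)$ are linearly independent on $J$, because the latter have distinct poles as rational functions of $e^y$. Their Gram matrix is uniformly invertible over $\tau\in\Theta$.

Take $\mu_x$ from Appendix A.6 and $\tau=A+\delta$. There is a function $\nu_x$ in their span with $\int\nu_x=0$, $\|\nu_x\|_\infty\le C\delta$ and
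$$\int\Lambda(y+\tau t_j)\nu_x(y)\,dy=\int\{\Lambda(y+At_j)-\Lambda(y+\tau t_j)\}\,\mu_x(dy)\quad\text{for all }j .$$
For $\delta=cr^q$, the hypotheses $H_0$ and $H_1$ of Appendix A.6 are valid and have identical averaged laws. The argument of Lemma 11 applies unchanged.

**Part (b).** Let $f=\Lambda'$, and let $m$ be as in Section 5. We first show that $uf(u),f(u),\dots,f^{(m-2)}(u)$ are linearly independent on every interval.

A linear relation extends to $\mathbb R$ by analyticity. Taking Fourier transforms of tempered distributions gives $a\phi'=P\phi$, where $\phi$ is the characteristic function of $f$, $a$ is a constant and $P$ is a polynomial. If $a=0$, then $P=0$ because $\phi$ is nonzero near the origin, so the relation is trivial. If $a\ne0$, then $\phi$ is the exponential of a polynomial. Marcinkiewicz (1939) proved that such a characteristic function must be normal or degenerate. Both cases are excluded.

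Inverting Gram matrices over the compact set $J\times\Theta$ now gives uniformly bounded functions $a(t;y,\tau)$ with
$$\int_{-1}^1a\,f^{(j)}(y+\tau t)\,dt=0\quad(0\le j\le m-2),\qquad\int_{-1}^1a\,t\,f(y+\tau t)\,dt=1 .$$

We may assume that $n$ is large. Split the sample into $m$ folds of comparable size. On the first, minimize $|\mathbb P_nT\{Y-\Lambda(\hat g+\tau T)\}|$ over $\Theta$. The expression inside the absolute value has slope at most $-c\,\mathbb P_nT^2$, and $\mathbb ET^2\ge c$ for small $\rho$. Its value at $\tau_0$ is $O_P(r+n^{-1/2})$. The initial error is therefore $E_0=O_P(r+\varepsilon)$.

On each later fold, add
$$\mathbb P_n\big[a(T;\hat g(X),\tau)\{Y-\Lambda(\hat g(X)+\tau T)\}/\hat p(T\mid X)\big]$$
to the current value $\tau$, and project onto $\Theta$. With $\Delta=g-\hat g$, Taylor's theorem gives
$$\begin{aligned}\Lambda(g+\tau_0t)-\Lambda(\hat g+\tau t)={}&(\tau_0-\tau)\,t\,f(\hat g+\tau t)+\sum_{j=1}^{m-1}\frac{\Delta^j}{j!}f^{(j-1)}(\hat g+\tau t)\\&+O\big(|\Delta|^m+|\Delta||\tau-\tau_0|+|\tau-\tau_0|^2\big).\end{aligned}$$
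The successive errors thus satisfy
$$E_{j+1}\le C\{E_j(E_j+r+\rho)+r^q+r\rho\}+O_P(n^{-1/2}).$$
Induction gives $E_j=O_P(r^{j+1}+r^q+\varepsilon)$, uniformly over the model. Take $j=m-1$.

**Part (c).** After an affine change of the index, assume that $\Lambda$ is the standard normal distribution function. Let $\bar g$ be the midpoint of $J$, and put $v=c_1\min\{r^2,1/\log(2n)\}$. For $G\sim N(\bar g\sqrt{1+v},v)$,
$$\mathbb E\Lambda\big(G+A\sqrt{1+v}\,t\big)=\Lambda(\bar g+At).$$
Compare effect $A$ and baseline $\bar g$ with effect $A\sqrt{1+v}$ and baseline $G$ clipped to $J$. Use dose density $\hat p$ under both.

For small $c_1$, the clipped variable is within $C\sqrt v\le r/2$ of $\bar g$ in $L_q$. Clipping changes the averaged regression by at most $2\exp\{-|J|^2/(32v)\}$. This is an arbitrarily small multiple of $n^{-1/2}$ when $c_1$ is small. The effects differ by order $v$, so Lemma 11 and the two-point bound prove the claim.

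**Part (d).** The lower bound is the two-point bound with $g=\hat g$ and effects $cn^{-1/2}$ apart.

For the upper bound, let $k\ge2$, and let $h_k$ be the probability density on $E$ proportional to $\{(z-e^{-A})(e^A-z)\}^{k+1}$, extended by zero. Cauchy's estimates for this polynomial give $|h_k^{(k)}|+|h_k^{(k+1)}|\le C^kk!$ inside $E$. Define
$$\psi(\tau;Z)=\frac{e^{Ak}}{(k-2)!}\,\frac{\tau e^{\tau T}h_k^{(k)}(e^{\tau T})}{p(T\mid X)}\,(1-Y).$$
This score and its Lipschitz constant in $\tau$ are bounded by $C^k$. Put $\lambda=\tau_0/\tau$ and $f(z)=\exp(-e^{g(X)}z^\lambda)$. Integration by parts gives
$$\mathbb E[\psi(\tau)\mid X]=\frac{e^{Ak}}{(k-2)!}\int_Eh_k(z)\,(-1)^kf^{(k)}(z)\,dz .$$
For $\lambda=1$, this lies in $[0,C^k/k!]$.

For $\lambda<1$, the $j$th derivative of $-z^\lambda$ has sign $(-1)^j$. Every term in Faà di Bruno's formula for $(-1)^kf^{(k)}$ is therefore nonnegative. Keeping the term with the $k$th derivative of the exponent gives, on $E$,
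$$(-1)^kf^{(k)}(z)\ge f(z)\,e^{g(X)}\lambda(1-\lambda)(k-2)!\,z^{\lambda-k}\ge c(1-\lambda)(k-2)!\,e^{-Ak}.$$
Thus $\mathbb E\psi(\tau)\ge c(\tau-\tau_0)$ for $\tau\ge\tau_0$.

Choose the smallest $k$ with $k!\ge\sqrt n$, so that $k\le C\log n/\log\log n$. Lemma 10 gives error at most $C^kn^{-1/2}$ with probability at least $0.9$. □
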